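\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sat}{sat}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title[Weak retracts of Hadamard spaces]
{The compact metrizable weak retracts of Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all compact metrizable retracts of Hadamard spaces with the topology of $\Delta$-convergence. They are exactly the continua that are simply connected and locally simply connected in the sense $LC^1$. Each of them is a weak retract of a bounded, separable, complete $\CAT(-1)$ space. In particular, a single bounded Hadamard space can have every simply connected finite complex as a weak retract, although Sion's minimax theorem holds on it.
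\end{abstract}
\maketitle

\section{Introduction}

This paper classifies the compact metric spaces onto which an Hadamard space can be retracted continuously with respect to $\Delta$-convergence. We call them weak retracts. We first find two topological properties that all weak retracts have. We then show that every compact metric space with these properties is a weak retract.

The question comes from minimax theory. In 2026, Kohsaka~\cite{Kohsaka} carried Sion's theorem~\cite{Sion} over to Hadamard spaces. For bounded spaces, his result reads as follows.

\begin{theorem}[Kohsaka~{\cite[Section~3]{Kohsaka}}]\label{thm:Kohsaka}
A real function on the product of two bounded Hadamard spaces has a saddle point if it is upper semicontinuous and quasi-concave in the first variable, and lower semicontinuous and quasi-convex in the second.
\end{theorem}

Bounded Hadamard spaces here play the part of weakly compact convex sets. In the linear theory, saddle points can be obtained from fixed point theorems~\cite{Kakutani}, which reflect the topological triviality of compact convex sets. A standard consequence of Dugundji's extension theorem expresses this triviality precisely.

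\begin{theorem}[see \cite{Dugundji,Hu}]\label{thm:linear}
A compact metric space is a weak retract of a Hilbert space if and only if it is an absolute retract.
\end{theorem}

Kohsaka's proof follows Komiya~\cite{Komiya}. It rests on the $\Delta$-compactness and the connectedness of bounded closed convex sets, and so it does not tell us how much of Theorem~\ref{thm:linear} survives in Hadamard spaces.

Earlier work on weak topologies in these spaces concerns their existence, compactness and separation properties; see Monod~\cite{Monod}, Kirk and Panyanak~\cite{KP}, Kell~\cite{Kell}, and B\"erd\"ellima~\cite{Berdellima}. The closest is that of Lytchak and Petrunin~\cite{LP}. They showed that every Hadamard space has a unique sequential topology $\mathcal T_\Delta$ whose convergent sequences are the $\Delta$-convergent ones. They also showed that $\mathcal T_\Delta$ is compact on bounded Hadamard spaces, and they used iterated $\Delta$-limits to show that it need not be Hausdorff.

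Our main result is the counterpart of Theorem~\ref{thm:linear}. Throughout, local simple connectedness means the property $LC^1$, which includes local path connectedness.

\begin{theorem}\label{thm:main}
For a nonempty compact metric space $K$, the following are equivalent:
\begin{enumerate}
\item[(i)] $K$ is a weak retract of an Hadamard space;
\item[(ii)] $K$ is a weak retract of a bounded, separable, complete $\CAT(-1)$ space;
\item[(iii)] $K$ is simply connected and locally simply connected.
\end{enumerate}
\end{theorem}

By the Kuratowski--Dugundji theorem~\cite[Chapter~V]{Hu}, condition~(iii) says that $K$ is an absolute extensor for metric spaces of dimension at most two. Thus exactly the two-dimensional part of Theorem~\ref{thm:linear} survives. No regularity or finite dimensionality of $K$ is assumed. All simply connected closed manifolds are weak retracts, and so are the universal Menger compacta of dimension at least two. The circle is not. Neither is the cone over the Hawaiian earring, although it is contractible.

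The main work is the construction for (iii)$\Rightarrow$(ii). We put a metric on the product of a Hilbert ball and a Hilbert cube so that $\Delta$-limits are computed by solving a prescribed system of differential equations. The squared norm, which can only drop under weak limits, serves as time. The retraction is then a $K$-valued first integral of the system. We obtain it by repeatedly adding variables that record the history of a trajectory.

Three ingredients are classical. Warping by a convex function is due to Bishop and O'Neill~\cite{BO}. The curvature computation for a submersion follows O'Neill~\cite{ONeill}; see Anderson~\cite{Anderson} for negatively curved metrics on bundles. Approximation through nerves comes from the theory of retracts~\cite{Hu}.

Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:nec} proves (i)$\Rightarrow$(iii). Section~\ref{sec:geo} constructs the metrics, and Section~\ref{sec:int} constructs the first integrals. Section~\ref{sec:main} completes the proof and returns to minimax and fixed point theorems.

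\section{Preliminaries}\label{sec:pre}

Our references for Hadamard spaces, that is, complete $\CAT(0)$ spaces, are \cite{Bacak,BH}. In such a space $(X,d)$, the point of the geodesic $[x,x']$ at distance $\lambda d(x,x')$ from $x$ is written $(1-\lambda)x\oplus\lambda x'$. We use the inequalities
\begin{gather}
d\bigl((1-\lambda)x\oplus\lambda x',z\bigr)^2
\le(1-\lambda)d(x,z)^2+\lambda d(x',z)^2-\lambda(1-\lambda)d(x,x')^2,\label{eq:CN}\\
d(z,x')^2+d(z',x)^2-d(z,x)^2-d(z',x')^2\le2d(x,x')d(z,z').\label{eq:CS}
\end{gather}

A bounded sequence $\{x_n\}$ is $\Delta$-convergent to $x$, written $x_n\wto x$, if $x$ is the asymptotic center of each of its subsequences. Asymptotic centers are unique, so this is equivalent to
\begin{align}\label{eq:Delta}
\liminf_{n\to\infty}\bigl(d(x_n,z)-d(x_n,x)\bigr)\ge0\quad\text{for all }z\in X.
\end{align}
Every bounded sequence has a $\Delta$-convergent subsequence~\cite{Bacak,KP}. Moreover, $x_n\wto x$ whenever each subsequence has a further subsequence that is $\Delta$-convergent to $x$.

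\begin{lemma}\label{lem:basic}
Suppose that $x_n\wto x$.
\begin{enumerate}
\item[(i)] If $\dist(z_n,[x,x_n])\to0$, then $z_n\wto x$.
\item[(ii)] If $x_n'\wto x'$, then $d(x,x')\le\liminf_n d(x_n,x_n')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we may assume by \eqref{eq:Delta} that $z_n\in[x,x_n]$. The triangle inequality then gives
$d(z_n,z)-d(z_n,x)\ge d(x_n,z)-d(x_n,x)$ for all $z$.

For (ii), apply \eqref{eq:Delta} with $z=(1-\lambda)x\oplus\lambda x'$, use \eqref{eq:CN}, and let $\lambda\downarrow0$. This gives
\[
\liminf_n\bigl(d(x_n,x')^2-d(x_n,x)^2\bigr)\ge d(x,x')^2 .
\]
Add the corresponding inequality for $\{x_n'\}$ and use \eqref{eq:CS}.
\end{proof}

\begin{definition}\label{def:retract}
A compact metric space $K$ is a \emph{weak retract} of $X$ if there are mappings $\gamma\colon K\to X$ and $\theta\colon X\to K$ such that $\theta\gamma=\mathrm{id}_K$ and
\[
p_n\to p\ \Rightarrow\ \gamma(p_n)\wto\gamma(p),\qquad
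x_n\wto x\ \Rightarrow\ \theta(x_n)\to\theta(x).
\]
\end{definition}

Since $\mathcal T_\Delta$ is sequential, this says exactly that $K$ is homeomorphic to a retract of $(X,\mathcal T_\Delta)$.

A disc in $K$ is a continuous mapping of the closed two-dimensional disc into $K$. The space $K$ is \emph{simply connected} if it is path connected and every loop bounds a disc. It is \emph{locally simply connected} if for each $\eps>0$ there is $\delta>0$ such that
\begin{itemize}
\item points at distance less than $\delta$ are joined by a path of diameter less than $\eps$;
\item loops of diameter less than $\delta$ bound discs of diameter less than $\eps$.
\end{itemize}
The tracks of a homotopy are the paths followed by single points.

We write $\dim$ for covering dimension. We use the countable sum theorem~\cite{Engelking}: a separable metric space that is a countable union of closed sets of dimension at most one has dimension at most one.

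\section{Simple connectedness of weak retracts}\label{sec:nec}

This section establishes the necessity of condition~(iii).

\begin{theorem}\label{thm:nec}
If a compact metric space $K$ is a weak retract of an Hadamard space $X$, then $K$ is simply connected and locally simply connected.
\end{theorem}

Let $\gamma$ and $\theta$ be as in Definition~\ref{def:retract}. Then $\gamma(K)$ is bounded, and $\theta$ is continuous for the metric of $X$. For $p,q\in K$, let $J(p,q)$ be the image under $\theta$ of the geodesic from $\gamma(p)$ to $\gamma(q)$. It is a path from $p$ to $q$. By Lemma~\ref{lem:basic}(i),
\begin{align}\label{eq:J}
\lim_{q\to p}\diam J(p,q)=0\quad\text{for each fixed }p\in K.
\end{align}
We call these paths \emph{links}, and a finite concatenation of links a \emph{chain}.

\begin{lemma}\label{lem:chain}
For each $\eps>0$, every closed chain of sufficiently small diameter bounds a disc of diameter less than $\eps$.
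\end{lemma}

\begin{proof}
We first treat chains with three links. Suppose that the assertion fails for them. Then there are geodesic triangles $\ell_n\colon S^1\to X$ with vertices in $\gamma(K)$ such that $\theta\ell_n$ converges uniformly to a point $p$, while no $\theta\ell_n$ bounds a disc of diameter less than $\eps$. We parametrize the $\ell_n$ with a common Lipschitz constant.

Pass to a subsequence that is $\Delta$-convergent at each point of a countable dense subset of $S^1$. By Lemma~\ref{lem:basic}(ii), the limits extend to a Lipschitz loop $\ell$. The same lemma shows that, if $t_n\to t$, the only possible $\Delta$-limit of a subsequence of $\{\ell_n(t_n)\}$ is $\ell(t)$. Hence $\ell_n(t_n)\wto\ell(t)$. In particular, $\theta\ell$ is the constant loop $p$.

Put $h_n(t,\lambda)=(1-\lambda)\ell_n(t)\oplus\lambda\ell(t)$. If $t_n\to t$ and $\lambda_n\in[0,1]$, then $h_n(t_n,\lambda_n)$ is within $d(\ell(t_n),\ell(t))$ of $[\ell(t),\ell_n(t_n)]$. It is therefore $\Delta$-convergent to $\ell(t)$. The same holds along subsequences, so $\theta h_n\to p$ uniformly. Thus $\theta h_n$ contracts $\theta\ell_n$ within a set whose diameter tends to zero, a contradiction.

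For the general case, choose $\delta>0$ so that closed chains with three links and diameter less than $\delta$ bound discs of diameter less than $\eps/2$. By \eqref{eq:J}, each $p\in K$ has an open neighborhood $U_p$ such that $U_p$ and all $J(p,q)$ with $q\in U_p$ have diameter less than $\delta/3$. By the Lebesgue number lemma, a sufficiently small closed chain lies in some $U_p$. Join its vertices to $p$ by links and fill the resulting triangles. All these discs contain $p$, so together they form a disc of diameter less than $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The links show that $K$ is path connected. By \eqref{eq:J} and the Lebesgue number lemma, close points are joined by small chains with two links.

Let $c\colon[0,1]\to K$ be a loop and let $\eps>0$. Choose decreasing positive numbers $\delta_k\le2^{-k}\eps$ such that closed chains of diameter at most $4\delta_k$ bound discs of diameter less than $2^{-k}\eps$.

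There are successively finer finite partitions $\mathcal P_k$ of $[0,1]$ such that both $c([t,t'])$ and $J(c(t),c(t'))$ have diameter less than $\delta_k$ for each interval $[t,t']$ of $\mathcal P_k$. Indeed, by \eqref{eq:J}, all sufficiently short intervals with a given endpoint have this property. It suffices to apply Cousin's lemma on tagged partitions to each interval of the preceding partition and to add the tags as division points.

Let $c_k$ be the chain inscribed in $c$ along $\mathcal P_k$. Then $c_k\to c$ uniformly. On each interval of $\mathcal P_k$, the paths $c_k$ and $c_{k+1}$ form a closed chain of diameter at most $4\delta_k$. Hence the loops $c_k$ and $c_{k+1}$ are joined by a homotopy with tracks of diameter less than $2^{-k}\eps$. The infinite concatenation of these homotopies extends continuously to a homotopy from $c_1$ to $c$, with tracks of diameter at most $\eps$.

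The chain $c_1$ is the image under $\theta$ of a loop in $X$, and $X$ is contractible in its metric. Thus $c$ bounds a disc. If $c$ and $\eps$ are small, then $c_1$ is small, and Lemma~\ref{lem:chain} shows that $c$ bounds a small disc.
\end{proof}

\section{Hadamard spaces associated with differential systems}\label{sec:geo}

We now construct spaces with a prescribed rule for $\Delta$-limits.

Let $Q=[0,1]^{\N}$ and $W_0=[0,1]\times Q\times Q$. We write points of $W_0$ as $(r,p,s)$, and call $r$ the time, $p$ the parameter and $s$ the control. A function on a product of compact intervals is \emph{smooth} if it is the restriction of a $C^\infty$ function of finitely many coordinates.

\begin{definition}
A \emph{system} is a finite or infinite sequence of pairs $(I_i,\xi_i)$. Here $I_i$ is a compact interval with $0$ in its interior, and $\xi_i$ is a smooth function on $W_0\times I_1\times\dots\times I_i$ such that
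\begin{align}\label{eq:sign}
\xi_i>0\ \text{ where }y_i=\max I_i,\qquad \xi_i<0\ \text{ where }y_i=\min I_i .
\end{align}
We put $Y=\prod_iI_i$ and $W=W_0\times Y$. A \emph{trajectory} is a curve
$r\mapsto(r,p,s(r),y(r))$ in $W$, defined on a compact and possibly degenerate interval, such that $p$ is constant, each $s_l$ is $1$-Lipschitz, and $y_i'=\xi_i$ for all $i$.
\end{definition}

By \eqref{eq:sign}, a solution cannot leave $Y$ as time decreases.

Let $H=\ell^2\oplus\bigoplus_{l\in\N}L^2(\R)$ and let $B$ be its closed unit ball. Let $P_l$ be the orthogonal projection onto the $l$th coordinate axis of $\ell^2$, and $P_l'$ the one onto the $l$th copy of $L^2(\R)$. Define
\[
\Phi\colon B\to W_0,\qquad
\Phi(v)=\bigl(\|v\|^2,\ (\|P_lv\|^2)_l,\ (\|P_l'v\|^2)_l\bigr).
\]
Through $\Phi$, we regard $r$ and the $\xi_i$ as functions on $B\times Y$.

\begin{theorem}\label{thm:geo}
For each infinite system, $X=B\times Y$ has a bounded, separable, complete $\CAT(-1)$ metric with the following property. If $(v_n,y^n)\in X$ and $v_n\to v$ weakly in $H$, then there is $y\in Y$ such that, along a subsequence,
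\begin{enumerate}
\item[(i)] $(v_n,y^n)\wto(v,y)$;
\item[(ii)] $(\Phi(v_n),y^n)$ converges in $W$, and its limit is joined to $(\Phi(v),y)$ by a trajectory whose projection to $W_0$ is a line segment.
\end{enumerate}
\end{theorem}

We start from the Klein metric $g_0$ of curvature $-2$ on the open ball of radius $2$ in $H$. Its geodesics are line segments, and its distance is given by
\begin{align}\label{eq:Klein}
\cosh\bigl(\sqrt2\,d_0(v,v')\bigr)
=\frac{4-\langle v,v'\rangle}{\sqrt{(4-\|v\|^2)(4-\|v'\|^2)}}.
\end{align}

Put $X_k=B\times I_1\times\dots\times I_k$. Its \emph{faces} are the sets $\{F=0\}$, where $F$ is one of the functions $r-1$, $y_i-\max I_i$ and $\min I_i-y_i$. A tangent vector is \emph{admissible} if it satisfies $dy_i=\xi_i\,dr$ for all $i\le k$.

The metrics below are built from $g_0$, the coordinates $y_i$ and finitely many bounded quadratic forms on $H$. Each of them extends to a neighborhood of $X_k$, has bounded derivatives of every order on $X_k$, and is uniformly equivalent there to the Hilbert metric. We write $d_k$ for the length distance of $g_k$ on $X_k$.

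\begin{lemma}\label{lem:metric}
For $k\ge0$, there are Riemannian metrics $g_k$ on $X_k$, positive smooth functions $\rho_k,\beta_k$ of $(\Phi(v),y_1,\dots,y_k)$, and constants $c_k>0$ such that:
\begin{enumerate}
\item[(a)] the sectional curvature of $g_k$ is at most $-1-c_k$;
\item[(b)] $\Hess\rho_k\ge c_kg_k$;
\item[(c)] on each face $\{F=0\}$, we have $g_k(\nabla F,\nabla\rho_k)\ge c_k$, and $\Hess F\ge c_kg_k$ on $\ker dF$;
\item[(d)] $\beta_k\ge c_k$, and on admissible vectors $g_k=g_0$ and $d\rho_k=\beta_k\,dr$;
\item[(e)] $d_{k-1}\le d_k\le d_{k-1}+2^{-k}$ for $k\ge1$, where $d_{k-1}$ is pulled back to $X_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, take $\rho_0=(4-r)^{-1/2}$ and $\beta_0=d\rho_0/dr$. Then $\Hess\rho_0=2\rho_0g_0$, and (a)--(d) hold.

Suppose that the objects of index $k-1$ are given, and denote them by $g',\rho,\beta,c$. Primes will indicate operations for $g'$. Write $y=y_k$ and $V=\partial/\partial y$. For $M\ge1$ and $0<\delta\le1$, put
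\[
b=\xi_k/\beta,\qquad \alpha=b\,d\rho,\qquad \psi=M\rho,\qquad f=\delta e^{\psi},
\]
and define
\begin{gather*}
g_k=g=g'+f^2(dy-\alpha)^2,\\
\rho_k=e^\psi\cosh y,\qquad
\beta_k=e^\psi(M\beta\cosh y+\xi_k\sinh y).
\end{gather*}
We choose $M$ large and then $\delta$ small. Constants $C$ are independent of $M$ and $\delta$. Constants in $O(\cdot)$ may depend on $M$, but not on $\delta$.

Property (d) is immediate for large $M$. For (e), note that $g\ge g'$, that a curve with constant $y$ has $g$-length at most $1+O(\delta)$ times its $g'$-length, and that the fibers have length $O(\delta)$.

For a vector field $u$ on $X_{k-1}$, let $\bar u=u+\alpha(u)V$ be its lift orthogonal to $V$. We have
\[
[V,\bar u]=\dot\alpha(u)V,\qquad [\bar u,\bar w]=\overline{[u,w]}+\Omega(u,w)V,
\]
where $\dot\alpha=\partial\alpha/\partial y$ and the tensor $\Omega$ are independent of $M$ and $\delta$. Put $\mu=d\psi+\dot\alpha$, and let $\sharp$ denote duality for $g'$. The Koszul formula gives
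\begin{align}\label{eq:LC}
\begin{aligned}
\nabla_{\bar u}\bar w&=\overline{\nabla'_uw}+\tfrac12\Omega(u,w)V,&
\nabla_{\bar u}V&=d\psi(u)V-\tfrac12f^2\,\overline{\Omega(u,\cdot)^\sharp},\\
\nabla_V\bar u&=\nabla_{\bar u}V+\dot\alpha(u)V,&
\nabla_VV&=-f^2\,\overline{\mu^\sharp}.
\end{aligned}
\end{align}

\emph{Proof of (a).} Let $u,w$ be $g'$-orthonormal at the point considered. By \eqref{eq:LC},
\begin{align*}
g(R(\bar w,\bar u)\bar u,\bar w)&=g'(R'(w,u)u,w)+O(\delta^2),\\
g(R(\bar w,\bar u)\bar u,V/f)&=O(\delta),\\
g(R(V/f,\bar u)\bar u,V/f)
&=-M\Hess'\rho(u,u)-\bar u(\dot\alpha(u))+\dot\alpha(\nabla'_uu)\\
&\qquad-\mu(u)^2+O(\delta^2)\\
&\le-Mc+C+O(\delta^2).
\end{align*}
The second estimate holds because the coefficient of $V$ in $R(\bar w,\bar u)\bar u$ is $O(1)$ and $|V|=f$. Every tangent plane has an orthonormal basis of the form $\bar u$, $(\cos\phi)\bar w+(\sin\phi)V/f$. If $Mc-C\ge1+c$, its curvature is therefore at most $-1-c+O(\delta)$.

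\emph{Proof of (b).} For a unit vector $u$ and a function $A$ independent of $\delta$, \eqref{eq:LC} gives
\begin{align}\label{eq:Hess}
\begin{split}
\Hess A(\bar u,\bar u)&=\bar u\bar uA-\overline{\nabla'_uu}\,A,\\
\Hess A(\bar u,V)&=\bar uVA-d\psi(u)VA+O(\delta^2),\\
\Hess A(V,V)&=VVA+f^2\,\overline{\mu^\sharp}A .
\end{split}
\end{align}
Apply this to $A=\rho_k$. Since
$(d\psi(u)^2+\alpha(u)^2)\cosh y+2d\psi(u)\alpha(u)\sinh y\ge0$, we obtain
\begin{align*}
e^{-\psi}\Hess\rho_k(\bar u,\bar u)&\ge Mc-C,\\
e^{-\psi}\Hess\rho_k(\bar u,V)&=\alpha(u)\cosh y+O(\delta^2),\\
e^{-\psi}\Hess\rho_k(V,V)&=\cosh y+O(\delta^2).
\end{align*}
This form is uniformly positive definite for large $M$ and small $\delta$.

\emph{Proof of (c).} First let $\{F=0\}$ come from a face of $X_{k-1}$. For a unit vector $u\in\ker dF$, \eqref{eq:Hess} gives
\begin{gather*}
\Hess F(\bar u,\bar u)\ge c,\qquad \Hess F(\bar u,V/f)=O(\delta),\\
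\Hess F(V/f,V/f)=\mu(\nabla'F)\ge Mc-C.
\end{gather*}
Moreover,
\[
g(\nabla F,\nabla\rho_k)=e^\psi(M\cosh y+b\sinh y)\,g'(\nabla'F,\nabla'\rho).
\]
Hence (c) holds on this face.

On the two new faces, $b$ has the sign of $y$ and $|b|$ is bounded away from zero, by \eqref{eq:sign}. Their tangent vectors are the multiples of the vectors $e=\bar u-\alpha(u)V$ with $|u|=1$. By \eqref{eq:Hess},
\[
\Hess y(e,e)=b\Hess'\rho(u,u)+(\bar ub)\,d\rho(u)+2Mb\,d\rho(u)^2+O(\delta^2).
\]
Consequently, for large $M$ and small $\delta$,
\[
b^{-1}\Hess y(e,e)\ge c-C|d\rho(u)|+2M\,d\rho(u)^2+O(\delta^2)\ge c/2.
\]
Finally,
\[
g(\nabla y,\nabla\rho_k)
=e^\psi\bigl\{b(M\cosh y+b\sinh y)|d\rho|^2+f^{-2}\sinh y\bigr\}
\]
has the sign of $y$ and is bounded away from zero. This proves (c).
\end{proof}

\begin{lemma}\label{lem:CAT}
Each $(X_k,d_k)$ is a complete $\CAT(-1)$ space.
\end{lemma}

\begin{proof}
The distance $d_k$ is bi-Lipschitz equivalent to the norm distance, so it is complete.

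Only finitely many of the mutually orthogonal projections $P_l,P_l'$ occur in $g_k$. Let $E\subset H$ be a finite dimensional subspace invariant under these projections, and put $X_k^E=(B\cap E)\times I_1\times\dots\times I_k$. The reflection in $E$ induces an isometry of $g_k$ with fixed point set $X_k^E$. Thus $X_k^E$ is totally geodesic, and it inherits (a) and the Hessian bound in (c).

Near a point of a face of $X_k^E$, the function $e^{\lambda F}$ is convex for large $\lambda$. Hence $X_k^E$ is a locally convex subset of a slightly larger Riemannian manifold of curvature less than $-1$. It is compact and simply connected. By the Cartan--Hadamard theorem \cite[II.1A.6 and II.4.1]{BH}, it is $\CAT(-1)$ in its length metric.

If $E\subset E'$, then $X_k^E$ is convex in $X_k^{E'}$, since it is the fixed point set of an isometry. The distance $d_k$ can be computed with polygonal paths, and each finite subset of $H$ lies in some such $E'$. Therefore $X_k^E$ is isometrically embedded in $X_k$. Any three points lie in some $X_k^E$, and the lemma follows.
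\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Put $d=\lim_kd_k$ on $X$. Since $d_k\le d\le d_k+2^{-k}$, this is a bounded complete metric. It induces the product of the norm topology of $B$ and the topology of $Y$, so it is separable. As a complete Gromov--Hausdorff limit of $\CAT(-1)$ spaces, $X$ is $\CAT(-1)$ \cite[II.3.10]{BH}.

Let $x_n=(v_n,y^n)$, with $v_n\to v$ weakly. Let $\hat v_n$ be the point of least norm on the segment $[v,v_n]$. Then $\hat v_n\to v$ weakly and $\|\hat v_n\|\le\|v\|$, so $\hat v_n\to v$ in norm.

The norm of $v_n(\lambda)=\hat v_n+\lambda(v_n-\hat v_n)$ is nondecreasing on $[0,1]$. By \eqref{eq:sign}, we can therefore solve
\begin{align}\label{eq:lift}
\frac{dy_i}{d\lambda}
=\xi_i\bigl(\Phi(v_n(\lambda)),y\bigr)\frac{d}{d\lambda}\|v_n(\lambda)\|^2,
\qquad y(1)=y^n,
\end{align}
backward in $Y$, one coordinate after another. Denote the solution by $y^n(\lambda)$. The curve $(v_n(\lambda),y^n(\lambda))$ has admissible velocity in each $X_k$. By (d),
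\begin{align}\label{eq:length}
d\bigl(x_n,(\hat v_n,y^n(0))\bigr)\le d_0(v_n,\hat v_n)\le d_0(v_n,v).
\end{align}

Pass to a subsequence such that $\|v_n-\hat v_n\|^2\to m$ and $\|P_l'(v_n-\hat v_n)\|^2\to m_l$ for all $l$. Then $0\le m_l\le m$. Since $v_n-\hat v_n\to0$ weakly, each coordinate of $\Phi(v_n(\lambda))$ converges in $C^1[0,1]$ to the corresponding coordinate of
\[
\Phi(v)+\lambda^2\bigl(m,0,(m_l)_l\bigr).
\]
By the Arzel\`a--Ascoli theorem, we may also assume that each coordinate of $y^n(\lambda)$ converges uniformly. The limit $y(\lambda)$ solves the limiting form of \eqref{eq:lift}. If $m=0$, the limiting curve in $W$ is constant. Otherwise it becomes a trajectory when parametrized by $r=\|v\|^2+m\lambda^2$. This proves (ii) with $y=y(0)$.

Put $x=(v,y)$. By \eqref{eq:length}, for each $z=(v',y')\in X$,
\[
d(x_n,z)-d(x_n,x)\ge d_0(v_n,v')-d_0(v_n,v)-o(1).
\]
By \eqref{eq:Klein},
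\[
\lim_n\cosh\bigl(\sqrt2\,d_0(v_n,v')\bigr)
=\Bigl(\frac{4-\|v\|^2}{4-\|v\|^2-m}\Bigr)^{1/2}\cosh\bigl(\sqrt2\,d_0(v,v')\bigr),
\]
which is smallest at $v'=v$. Thus \eqref{eq:Delta} holds, and (i) follows.
\end{proof}

\section{First integrals with values in a simply connected space}\label{sec:int}

We next choose a system that conserves a $K$-valued quantity. We give $Q$ the metric $\varrho(p,q)=\sum_l2^{-l}|p_l-q_l|$, which has diameter one.

\begin{theorem}\label{thm:int}
Let $K\subset Q$ be compact, simply connected and locally simply connected. Let $Z\subset[0,1]\times K\times Q$ be a nonempty compact set with $\dim Z\le1$. Then there are an infinite system and a continuous mapping $\Theta\colon W\to K$ such that:
\begin{enumerate}
\item[(i)] each $\xi_i$ vanishes on $Z\times\{0\}$;
\item[(ii)] $\Theta$ is constant on each trajectory;
\item[(iii)] $\Theta(r,p,s,0)=p$ for all $(r,p,s)\in Z$.
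\end{enumerate}
\end{theorem}

For a finite system and a continuous mapping $\Theta\colon W\to K$, put
\begin{align*}
\osc\Theta&=\sup\{\varrho(\Theta(w),\Theta(w')):w,w'\text{ lie on one trajectory}\},\\
\err\Theta&=\max\{\varrho(\Theta(r,p,s,0),p):(r,p,s)\in Z\}.
\end{align*}
Distances between mappings are uniform distances. The first lemma below reduces $\err$, and the second reduces $\osc$.

Call a pair $(\eps,\omega)$ of positive numbers \emph{good} if any two continuous mappings of a finite graph into $K$ at distance less than $\eps$ are joined by a homotopy with tracks of diameter at most $\omega$. For each $\omega>0$, the pair $(\eps,\omega)$ is good if $\eps$ is small. To see this, subdivide the graph finely, join the two images of each vertex by a small path, and fill the resulting small loops. The pair $(2,1)$ is also good, because $K$ is simply connected.

\begin{lemma}\label{lem:correct}
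Consider a finite system. Let $(\eps,\omega)$ be good, and let $\Theta\colon W\to K$ be continuous with $\err\Theta<\eps$. For each $\eps'>0$, there is a continuous $\Theta'\colon W\to K$, depending on only finitely many coordinates of $s$, such that
\[
\varrho(\Theta',\Theta)\le2\omega,\qquad \err\Theta'<\eps'.
\]
\end{lemma}

\begin{proof}
Put $Z_0=Z\times\{0\}$. Since $\dim Z_0\le1$, we can cover $Z_0$ by finitely many arbitrarily small open subsets $U_i$ of $W$, no three of which have a common point. We may assume that each $U_i$ contains a point $z_i\in Z_0$.

The nerve $\Gamma$ of this family is a finite graph. A partition of unity gives a mapping $\pi$ from $U=\bigcup_iU_i$ to $\Gamma$. Define $j\colon\Gamma\to W$ by sending the $i$th vertex to $z_i$ and extending affinely. Define $g\colon\Gamma\to K$ by sending the $i$th vertex to the parameter of $z_i$ and the edges to small paths.

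If the $U_i$ are small enough, uniform continuity gives the following three facts:
\begin{itemize}
\item $\varrho(\Theta j,g)<\eps$;
\item on $Z_0$, the value of $g\pi$ is within $\eps'/2$ of the parameter;
\item $\Theta$ maps each segment $[w,j\pi(w)]$, $w\in U$, to a set of diameter at most $\omega/2$.
\end{itemize}
Follow these segments and then a homotopy from $\Theta j$ to $g$ given by goodness. This yields a homotopy $h\colon U\times[0,1]\to K$ from $\Theta|_U$ to $g\pi$ with tracks of diameter at most $3\omega/2$.

Take a continuous $\lambda\colon W\to[0,1]$ that is supported in $U$ and equals one on $Z_0$. Replace $\Theta(w)$ by $h(w,\lambda(w))$ for $w\in U$. Finally, precompose with the mapping that sets $s_l=0$ for all $l>N$. For large $N$, the result has the required properties.
\end{proof}

\begin{lemma}\label{lem:memory}
Consider a finite system whose functions $\xi_i$ vanish on $Z\times\{0\}$. Let $\Theta\colon W\to K$ be continuous, depend on only finitely many coordinates of $s$, and satisfy $\err\Theta<\eps$. Then the system extends to a strictly longer finite system with the same vanishing property, on whose space there is a continuous $K$-valued mapping $\Theta^*$ with
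\[
\varrho(\Theta^*,\Theta)\le\osc\Theta,\qquad
\err\Theta^*\le2\eps,\qquad \osc\Theta^*\le6\eps .
\]
Here $\Theta$ is regarded as independent of the new variables.
\end{lemma}

\begin{proof}
Choose $N\ge1$ so that $\Theta$ and the given $\xi_i$ involve no control coordinates other than $s_1,\dots,s_N$. We suppress the others until Step~4. As time decreases, the new variables will record the control, and $\Theta^*$ will be the value of $\Theta$ at the point where the record begins.

\emph{Step 1: retracing a trajectory.}
Let $\mathcal L$ be the set of curves $c\colon[0,1]\to[0,1]^N$ with $1$-Lipschitz coordinates. It is compact in the uniform topology. Let $0\le r\le\tau\le1$, $p\in Q$, $y\in Y$ and $c\in\mathcal L$. Starting from $(r,p,c(r),y)$, follow the trajectory with control $c$ in the direction of increasing time. Stop at time $\tau$ or on reaching the boundary of the box $Y$, whichever comes first. Let $G(r,p,y,c,\tau)$ be the value of $\Theta$ at the stopping point. For the empty system, $Y$ is a point with empty boundary.

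By \eqref{eq:sign}, a solution of the smoothly extended equations that reaches the boundary of $Y$ leaves $Y$ at once. Together with continuous dependence of solutions on the data, this shows that the stopping time is continuous. Hence $G$ is uniformly continuous.

For the same reason, a trajectory in $W$ can meet the boundary of $Y$ only at its largest time. Thus, if $r\mapsto(r,p,c(r),y(r))$ is a trajectory on $[r_1,r_2]$ and $r_2\le\tau$, then
\begin{align}\label{eq:restart}
G(r_1,p,y(r_1),c,\tau)=G(r_2,p,y(r_2),c,\tau).
\end{align}

Choose $\eta>0$ with $1/\eta\in\N$ so small that $G$ changes by at most $\eps$ when $\tau$ and the coordinates of $c$ change by at most $8\eta$.

\emph{Step 2: the new variables.}
First add a variable $a\in[-\eta,2]$ with the equation
\begin{align}\label{eq:clock}
a'=\zeta(a),
\end{align}
where $\zeta$ is smooth, $\zeta=-1$ on $[-\eta,1]$, and $\zeta(2)>0$. Put
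\[
\tau=\min\{r+a+\eta,1\}.
\]
Then $\tau\ge r$. Along a solution of \eqref{eq:clock}, $\tau$ is locally constant wherever it is less than one, so it is constant.

Next put $T_j=[(j-1)\eta,j\eta]$ for $1\le j\le1/\eta$. Choose positive smooth functions $\kappa_j$ on $[0,1]$ such that
\[
\exp\Bigl(-\int_{T_j}\kappa_j\Bigr)\le\frac\eta2,\qquad
\int_{[0,1]\setminus T_j}\kappa_j\le\frac\eta2 .
\]
For all $j$ and all $l\le N$, add a variable $h_{jl}\in[-1,2]$ with the equation
\begin{align}\label{eq:register}
h_{jl}'=\kappa_j(r)(h_{jl}-s_l).
\end{align}
Equations \eqref{eq:clock} and \eqref{eq:register} satisfy \eqref{eq:sign}.

From $(r,s,h)$ we reconstruct a curve $c\in\mathcal L$. Let $\hat h_l$ be the step function whose value in the interior of $T_j$ is the point of $[0,1]$ nearest to $h_{jl}$. Let $\sat$ be the nearest point mapping of $\R$ onto $[-1,1]$. Define the Lipschitz function $c_l$ by
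\[
c_l=s_l\ \text{ on }[0,r],\qquad
c_l'=\sat\bigl((\hat h_l-c_l)/\eta\bigr)\ \text{ almost everywhere on }[r,1].
\]
Then $c\in\mathcal L$, and $c$ depends continuously on $(r,s,h)$. Put
\[
\Theta^*(r,p,s,y,a,h)=G(r,p,y,c,\tau).
\]
This mapping is continuous. Since $c(r)=s$, we have $\varrho(\Theta^*,\Theta)\le\osc\Theta$.

\emph{Step 3: approximate conservation.}
Consider a trajectory of the enlarged system on $[r_1,r_2]$. Let $c^1$ and $c^2$ be the curves reconstructed at its two ends. Define $\tilde c\in\mathcal L$ to be $s(r_1)$ on $[0,r_1]$, the actual control $s$ on $[r_1,r_2]$, and $c^2$ on $[r_2,1]$. We claim that
\begin{align}\label{eq:track}
e_l:=|c^1_l-\tilde c_l|\le8\eta\quad\text{on }[0,1].
\end{align}

Since $|h_{jl}-s_l|\le2$, the total change of $h_{jl}$ outside $T_j$ is at most $\eta$.

Suppose that $T_j\subset[r_1,r_2]$. By \eqref{eq:register}, the value of $h_{jl}$ at the left end of $T_j$ is a weighted average of its value at the right end and the values of $s_l$ on $T_j$. The first weight is at most $\eta/2$. Hence $|h_{jl}(r_1)-s_l|\le3\eta$ on $T_j$. Wherever $e_l>4\eta$ on this interval, $c_l^1$ therefore moves toward $s_l$ with unit speed, and $e_l'\le0$ almost everywhere there.

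Suppose that $T_j\subset[r_2,1]$. Then $|h_{jl}(r_1)-h_{jl}(r_2)|\le\eta$. Since $\sat$ is nondecreasing, $e_l'\le0$ almost everywhere on the part of $T_j$ where $e_l>\eta$.

The rest of $[r_1,1]$ has measure at most $2\eta$. As $e_l$ is $2$-Lipschitz and vanishes on $[0,r_1]$, the claim \eqref{eq:track} follows.

By \eqref{eq:track}, the value of $\Theta^*$ at time $r_1$ is within $\eps$ of $G(r_1,p,y(r_1),\tilde c,\tau)$. By \eqref{eq:restart}, the latter is the value of $\Theta^*$ at time $r_2$. Thus $\osc\Theta^*\le\eps$ for the enlarged system.

\emph{Step 4: the vanishing property.}
On the original space $W$, choose a smooth function $\chi$ that equals one on $Z\times\{0\}$ and vanishes at every point $w$ with $\varrho(\Theta(w),p)\ge\eps$. This is possible because two disjoint compact sets have disjoint projections to some finite set of coordinates. Choose a smooth function $\chi_0$ supported in $(-\eta,\eta)$ with $\chi_0(0)=1$. Multiply the right sides of \eqref{eq:clock} and \eqref{eq:register} by
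\[
1-\chi(w)\chi_0(a)\quad\text{and}\quad1-\chi(w)\chi_0(a)\chi_0(h_{jl}),
\]
respectively. With $a$ listed before the $h_{jl}$, this is again a system, and all its functions vanish on $Z\times\{0\}$. We keep the same mapping $\Theta^*$.

The equations have changed only on the closed set
\[
A=\{(w,a,h):\varrho(\Theta(w),p)\le\eps,\ |a|\le\eta\}.
\]
On $A$ we have $\tau-r\le2\eta$. Since $G(r,p,y,c,r)=\Theta(w)$, the value of $\Theta^*$ at a point of $A$ is within $2\eps$ of $p$. In particular, $\err\Theta^*\le2\eps$.

Step~3 still applies to a trajectory that avoids $A$. If a trajectory meets $A$, then Step~3 applies before its first visit and after its last visit. At both visits, $\Theta^*$ is within $2\eps$ of the same parameter $p$. Hence $\osc\Theta^*\le\eps+4\eps+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Put $\eps_0=2$. For $m\ge1$, choose $\eps_m\le2^{-m}$ so that $(\eps_m,2^{-m})$ is good. We construct successively longer finite systems satisfying (i), and continuous mappings $\Theta_m$ with
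\[
\err\Theta_m<\eps_m,\qquad \osc\Theta_m<\eps_m .
\]
Start with the empty system and a constant mapping $\Theta_0$.

Given $\Theta_m$, Lemma~\ref{lem:correct} yields $\Theta'$ with $\varrho(\Theta',\Theta_m)\le2\cdot2^{-m}$ and $\err\Theta'<\eps_{m+1}/7$. Then $\osc\Theta'\le\eps_m+4\cdot2^{-m}$. Apply Lemma~\ref{lem:memory} to $\Theta'$ with $\eps=\eps_{m+1}/7$. This gives the next system and $\Theta_{m+1}$, and
\[
\varrho(\Theta_{m+1},\Theta_m)\le\eps_m+6\cdot2^{-m}.
\]

On the space $W$ of the resulting infinite system, the $\Theta_m$ therefore converge uniformly to a continuous mapping $\Theta\colon W\to K$. Each trajectory projects to a trajectory of every finite stage. Hence (ii) and (iii) follow from $\eps_m\to0$.
\end{proof}

\section{Weak retracts of bounded Hadamard spaces}\label{sec:main}

It remains to map $K$ into the Hilbert ball so that the segments arising in Theorem~\ref{thm:geo}(ii) lie in a set of dimension at most one.

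\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (ii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(iii) is Theorem~\ref{thm:nec}. Assume (iii). For compact spaces this condition is independent of the choice of a compatible metric. We may thus suppose that $K\subset\prod_l[0,2^{-l-1}]\subset Q$.

Let $\{U_l\}$ be a countable base of $Q$ consisting of proper open subsets. Define $u_l(p)\in L^2(\R)$ to be zero if $p\notin U_l$, and otherwise put
\[
u_l(p)=2^{-(l+1)/2}\,\mathbf 1_{[t,t+1]},\qquad t=1/\dist(p,Q\setminus U_l).
\]
Each $u_l$ is weakly continuous. Hence
\[
v(p)=\bigl((\sqrt{p_l})_l,\ (u_l(p))_l\bigr)
\]
defines a weakly continuous mapping of $K$ into $B$. The parameter of $\Phi(v(p))$ is $p$.

Let $C$ be the closure of $\Phi(v(K))$ in $W_0$. Each $(r,p,s)\in C$ satisfies
\begin{gather}
p\in K,\qquad r=\sum_l(p_l+s_l),\qquad s_l\in\{0,2^{-l-1}\},\notag\\
p\in U_l\ \Rightarrow\ s_l\ne0\ \Rightarrow\ p\in\overline{U_l}.\label{eq:code}
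\end{gather}
By \eqref{eq:code}, $s$ determines $p$, and hence $r$. Thus $C$ embeds in a Cantor set, and $\dim C=0$.

Let $R$ be the compact set of pairs $(z,z')\in C\times C$ that have the same parameter and whose controls satisfy $s_l\le s'_l$ for all $l$. Let $Z$ be the union of the segments $[z,z']$ with $(z,z')\in R$. It is a compact subset of $[0,1]\times K\times Q$ containing $C$.

We claim that $\dim Z\le1$. For $l\in\N$ and $k\ge2$, consider the mapping $(z,z',\lambda)\mapsto(1-\lambda)z+\lambda z'$ on the compact set
\[
\{(z,z')\in R:s_l<s_l'\}\times[1/k,1-1/k].
\]
It is injective. Indeed, the $l$th control coordinate of the image determines $\lambda$. For each $j$, the $j$th control coordinate multiplied by $2^{j+1}$ is $0$, $\lambda$ or $1$, and so it determines $(s_j,s_j')$. The image is therefore a compact set of dimension at most one. These images and $C$ cover $Z$, and the countable sum theorem proves the claim.

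Apply Theorem~\ref{thm:int} to $K$ and $Z$. Let $X$ be the space that Theorem~\ref{thm:geo} associates with the resulting system. Define
\[
\gamma(p)=(v(p),0),\qquad \theta(v,y)=\Theta(\Phi(v),y).
\]
Theorem~\ref{thm:int}(iii) gives $\theta\gamma=\mathrm{id}_K$.

Suppose that $x_n\wto x$ in $X$. Each subsequence has a further subsequence whose first components converge weakly in $H$, and to which Theorem~\ref{thm:geo} applies. The $\Delta$-limit supplied by that theorem must be $x$. Since $\Theta$ is continuous and constant on trajectories, $\theta(x_n)\to\theta(x)$ along the subsequence it supplies. Hence $\theta(x_n)\to\theta(x)$ for the whole sequence.

Suppose next that $p_n\to p$ in $K$. Then $v(p_n)\to v(p)$ weakly. By Theorem~\ref{thm:geo}, each subsequence has a further subsequence such that
\[
\gamma(p_n)\wto(v(p),y),\qquad \Phi(v(p_n))\to z'
\]
for some $y\in Y$ and $z'\in C$. With $z=\Phi(v(p))$, the points $(z,y)$ and $(z',0)$ are joined by a trajectory over $[z,z']$. By \eqref{eq:code}, $(z,z')\in R$, so this segment lies in $Z$. All the $\xi_i$ vanish on $Z\times\{0\}$. Uniqueness for ordinary differential equations, applied to one coordinate after another, gives $y=0$. Hence $\gamma(p_n)\wto\gamma(p)$, and (ii) is proved.
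\end{proof}

\begin{corollary}\label{cor:universal}
There is a bounded, separable, complete $\CAT(-1)$ space $X$ with the following properties:
\begin{enumerate}
\item[(i)] every simply connected finite simplicial complex is a weak retract of $X$;
\item[(ii)] the homotopy groups and the integral singular homology groups of $(X,\mathcal T_\Delta)$ are nonzero in every degree $k\ge2$;
\item[(iii)] some $\mathcal T_\Delta$-continuous mapping $T\colon X\to X$ has no periodic point.
\end{enumerate}
\end{corollary}

\begin{proof}
Up to isomorphism, there are countably many simply connected finite simplicial complexes. Their product $K$ is compact, metrizable and simply connected. It is also locally simply connected: use small paths and discs in finitely many factors, and arbitrary ones in the others. By Theorem~\ref{thm:main}, $K$ is a weak retract of a space $X$ of the required kind. Each factor is a retract of $K$, which gives (i). Applying (i) to spheres gives (ii).

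For (iii), take $\gamma$ and $\theta$ for the unit sphere $S^3\subset\mathbb C^2$ and put $Tx=\gamma(e^{i}\theta(x))$. Then $\theta(T^kx)=e^{ik}\theta(x)\ne\theta(x)$ for all $k\in\N$.
\end{proof}

Theorem~\ref{thm:Kohsaka} holds on $X\times X$ for the space $X$ of Corollary~\ref{cor:universal}. Sion's theorem in Hadamard spaces therefore requires neither the contractibility nor the fixed point property that weakly compact convex sets have in the linear theory.

\end{document}
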